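\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=25mm, a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Fair division for non-additive functionals\\
with the Hahn and Sierpi\'nski properties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A measurable space is to be divided among $r$ participants whose criteria
are real set functions, not assumed to be additive or continuous. We prove
that an exactly envy-free (strong) solution exists for every $r$ if each
criterion keeps two properties of a non-atomic charge: it has a Hahn
decomposition, and it takes all intermediate values between nested sets.
For fixed $r$, criteria with values in $[0,1]$ and known Hahn
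decompositions, envy at most $\varepsilon$ is reached after
$O(\log^{r+2}(1/\varepsilon))$ evaluations and cuts. We also answer a
question of Blank and Polyakov: the ability of each participant to cut the
resource into equal parts does not guarantee a solution, even for three
increasing criteria. For increasing criteria and a hybrid resource, however,
solvability for two identical participants is necessary and sufficient for
solvability for all groups of participants.
\end{abstract}

\section{Introduction}

The value of a share of a common resource is seldom the sum of the values of
its parts. Two plots of land may be useful only together, and a second access
road is worth less than the first. It is therefore natural to ask which
properties of the participants' criteria make a fair division possible.

The classical theory gives two answers. The first is additivity. Dubins and
Spanier \cite{DS} derived from Lyapunov's convexity theorem that a resource can
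be cut into parts which are equal for several non-atomic measures at once.
Additivity also underlies the bounded protocols, from that of Aziz and
Mackenzie \cite{AM} to the polynomial one of Aziz \cite{Az}.

The second answer is continuity. Stromquist \cite{Str} and Su \cite{Su} obtain
an envy-free division of a segment by topological arguments when preferences
depend continuously on the cuts and the resource is desirable for everybody
(or undesirable for everybody). The sign condition was removed for three
participants by Segal-Halevi \cite{SH}, for a prime number by Meunier and
Zerbib \cite{MZ}, and for a prime power by Avvakumov and Karasev \cite{AK1}.
Further results on continuous non-additive criteria can be found in
\cite{AK2,BM,BV}.

Blank and Polyakov \cite{BP} treated the problem in an abstract measurable
space and gave an exponentially convergent construction for non-atomic charges
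(signed measures). They pointed out that the functionals for which the problem
is solvable have not been described. They observed that a solution for
identical participants is a partition into equal parts, so that the existence
of such partitions is necessary, and asked whether it is sufficient.

Their construction uses two tools: the Hahn decomposition, and Sierpi\'nski's
theorem on subsets of a prescribed measure. Our main result is that these two
properties alone guarantee an exact solution for any number of participants.
Neither classical method applies in this generality. A common partition into
equal parts may fail to exist already for two such functionals, and there may
be no way to move a knife so that the value of a slice varies continuously.

The answer to the sufficiency question depends on the setting. As posed, it is
negative. It becomes positive for increasing functionals if the shares are
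attached to indivisible places, such as rooms.\footnote{We borrow the term
``hybrid resource'' from \cite{Bl}, where the divisible component is the rent.}
In that setting we obtain a complete description of the admissible increasing
functionals.

Without additivity, solutions on disjoint sets cannot be joined, and a
remainder of small value may still be decisive for the share to which it is
added. We therefore control the interval of values that a share can still
take. One share receives a private reserve covering half of this interval, and
the others divide the rest. Either the reserve or the rest runs out first, and
in both cases the interval is halved.

The exact solution is a nested limit of such steps. Truncation gives, for a
fixed number of participants, a procedure polylogarithmic in the accuracy.
Bounds of this kind are known for a small number of participants with monotone
Lipschitz criteria, even with connected shares \cite{DQS,HR}; see also
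\cite{MS}. We need no modulus of continuity, but our shares are arbitrary
measurable sets.

Section~2 states the results and Section~3 collects the tools. Section~4 shows
the main step for two and three participants. Sections~5 and~6 contain the
general construction, and Section~7 deals with necessary and sufficient
conditions.

\section{Formulation of the problem. Main results}

Let $(M,\Sigma)$ be a measurable space; all sets below belong to the
$\sigma$-algebra $\Sigma$. A \emph{functional} is any map
$\mu\colon\Sigma\to\mathbb{R}$. The words \emph{increasing} and
\emph{decreasing} refer to inclusion and are understood non-strictly. There
are $r$ participants with functionals $\mu_1,\ldots,\mu_r$.

\begin{definition}
A partition $\{F_i\}_{i=1}^r$ of a set $H$ (empty parts are allowed) is a
\emph{strong} solution on $H$ if $\mu_i(F_i)\ge\mu_i(F_j)$ for all $i,j$. It
is a \emph{weak} solution if $\mu_i(F_i)\ge\frac1r\sum_j\mu_i(F_j)$ for all
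$i$. Its \emph{envy} is $\max_{i,j}(\mu_i(F_j)-\mu_i(F_i))$.
\end{definition}

\begin{definition}
We consider three properties of a functional $\mu$.
\begin{itemize}
\item[(E)] \emph{Equipartition.} For every $n$, every set can be partitioned
into $n$ parts of equal value.
\item[(H)] \emph{Hahn property.} There is a partition $M=A^+\sqcup A^-$ such
that, for every set $F$,
$$\mu(F\cup E)\ge\mu(F)\ \text{ if } E\subset A^+,\qquad
  \mu(F\cup E)\le\mu(F)\ \text{ if } E\subset A^-.$$
\item[(S)] \emph{Sierpi\'nski property.} For any sets $A\subset B$ and any
number $y$ between $\mu(A)$ and $\mu(B)$ there is a set $C$ with
$A\subset C\subset B$ and $\mu(C)=y$.
\end{itemize}
\end{definition}

The necessary condition of \cite{BP} is (E) for the set $M$ alone. Property
(H) holds for charges and for all monotone functionals.\footnote{For
indivisible items such criteria are called doubly monotone \cite{BSV}.}
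Property (S) holds for every functional that is continuous in the pseudometric
$\lambda(A\triangle B)$ of a finite non-atomic measure $\lambda$, in
particular for non-atomic charges.

\begin{theorem}\label{main}
If $\mu_1,\ldots,\mu_r$ have properties \textup{(H)} and \textup{(S)}, then
there is a strong solution on $M$. Moreover, for every strong solution
$\{F_i\}$ on a subset of $M$ there are a strong solution $\{G_i\}$ on $M$ and
a permutation $\sigma$ with $G_i\supset F_{\sigma(i)}$ for all $i$.
\end{theorem}

The Hahn decompositions of different participants need not be related. By an
\emph{operation} we mean either the evaluation of one $\mu_i$ on one set, or a
\emph{cut}, which returns some set $C$ as in (S) for given $i,A,B,y$.
Arithmetic and set-theoretic operations are not counted. The constant in
$O_r(\cdot)$ depends only on $r$.

\begin{theorem}\label{rate}
Let $\mu_1,\ldots,\mu_r$ have properties \textup{(H)} and \textup{(S)}, take
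values in $[0,1]$, and have given Hahn decompositions. For $0<\varepsilon<1/2$,
a partition of $M$ with envy at most $\varepsilon$ can be found in
$O_r(\log^{r+2}(1/\varepsilon))$ operations.
\end{theorem}

The next statement shows that neither (S) nor (H) can be replaced by (E), and
that Theorem~\ref{main} cannot be obtained by the method of Dubins and Spanier.

\begin{theorem}\label{examples}
On suitable measurable spaces there exist:
\begin{enumerate}
\item three increasing functionals with property \textup{(E)} that have no
weak, and hence no strong, solution on $M$;
\item three functionals with properties \textup{(E)} and \textup{(S)} that
have no weak solution on $M$;
\item two increasing functionals with property \textup{(S)} such that no
partition of $M$ into two parts is equal for both.
\end{enumerate}
\end{theorem}

\begin{definition}
A \emph{hybrid problem} for increasing functionals $\mu_1,\ldots,\mu_r$
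consists of disjoint sets $A_1,\ldots,A_r,L$ and real numbers $c_{ij}$. There
are $r$ \emph{places}, and participant $i$ values place $j$ with a share
$F\subset L$ at
$$\varphi_{ij}(F)=\mu_i(A_j\cup F)+c_{ij}.$$
A \emph{solution} is a partition of $L$ into the shares of the places, together
with a bijection between participants and places, such that nobody strictly
prefers a place with a non-empty share to his own place.
\end{definition}

A place with an empty share may be so attractive that nothing compensates for
it, which explains the exception. If all $A_j$ are empty and all $c_{ij}$
vanish, a solution is just a strong solution on $L$.

\begin{theorem}\label{criterion}
For a class $\mathcal{M}$ of increasing functionals on $\Sigma$ the following
are equivalent:
\begin{itemize}
\item[\textup{(a)}] for every $r$, every hybrid problem with functionals from
$\mathcal{M}$ has a solution;
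\item[\textup{(b)}] every hybrid problem with two identical participants
\textup{(}$r=2$, $\mu_1=\mu_2\in\mathcal{M}$, $c_{1j}=c_{2j}$\textup{)} has a
solution;
\item[\textup{(c)}] every $\mu\in\mathcal{M}$ has property \textup{(S)}.
\end{itemize}
In this case the solution can be chosen so that each participant $i$ obtains
at least $\varphi_{ii}(\emptyset)$.
\end{theorem}

\section{Technical means}

A \emph{knife} in a set $C$ is an increasing family of sets $K(t)$,
$t\in[0,1]$, with $K(0)=\emptyset$ and $K(1)=C$. Note that if $\mu$ has
property (S), then so do the functionals $E\mapsto\mu(F\cup E)$ and
$E\mapsto\mu(F\cup(C\setminus E))$ on the subsets of any $C$ disjoint from $F$.

\begin{lemma}\label{knife}
Let $g_1,\ldots,g_p$ be monotone functionals with property \textup{(S)} on the
subsets of $C$. There is a knife $K$ in $C$ such that all the functions
$g_a(K(t))$ are continuous, and
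\begin{equation}\label{incr}
|g_a(K(t+2^{-d}))-g_a(K(t))|\le 2^{-\lfloor d/p\rfloor}\,|g_a(C)-g_a(\emptyset)|
\end{equation}
for all $d\ge0$ and $t\in2^{-d}\mathbb{Z}\cap[0,1)$. Each such set $K(t)$ is
obtained in $O(d)$ operations.
\end{lemma}

\begin{proof}
Suppose that $K$ is defined on the multiples of $2^{1-d}$, and let
$a\equiv d \pmod p$. For neighbouring multiples $s<t$ choose $K(\frac{s+t}2)$
between $K(s)$ and $K(t)$ so that its $g_a$-value is the mean of their
$g_a$-values. This halves the increments of $g_a$. By monotonicity it does not
increase those of the other functionals, which gives (\ref{incr}). A point of
$2^{-d}\mathbb{Z}$ requires at most $d$ of these choices.

For non-dyadic $t$, let $K(t)$ be the union of the sets $K(s)$ over dyadic
$s<t$. The functions $g_a(K(t))$ are monotone, and by (\ref{incr}) they have no
jumps.
\end{proof}

It follows that a continuous function of finitely many monotone functionals
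with property (S) again has property (S).

The lemma says nothing about the slices $K(t)\setminus K(s)$, which the
topological proofs need. For example, consider the Borel subsets of $[0,1]$
and $\mu(F)=\lambda(F)+\dim F$, the sum of Lebesgue measure and Hausdorff
dimension. A Borel set of dimension greater than $y>0$ contains a compact set
of dimension $y$ \cite{Da}. Hence $\dim$, and therefore $\mu$, has property
(S). But every finite partition of $[0,1]$ has a part of dimension $1$. Thus
$\mu(K(t)\setminus K(s))$ is discontinuous in $(s,t)$ for every knife in
$[0,1]$.

Without additivity it is convenient to attach the shares to places and to let
the participants change places. In the matrices below, $a_{ij}$ is the value of
place $j$ for participant $i$, and $\sigma(i)$ is the place that he holds.

\begin{definition}
The \emph{defect} of a real $r\times r$ matrix $(a_{ij})$ is
$$\min_\sigma\max_{i,j}\,(a_{ij}-a_{i\sigma(i)}),$$
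where $\sigma$ runs over all permutations. A matrix of defect $0$ is
\emph{balanced}.
\end{definition}

If all entries change by at most $\eta$, the defect changes by at most $2\eta$.
In particular, a limit of balanced matrices is balanced.

The next lemma is assembled from known ideas: the elimination of envy cycles
\cite{LMMS}, its version for chores \cite{BSV}, and the recovery of a trimming
from a chain of comparisons leading to an untrimmed piece \cite{AM,Az}.

\begin{lemma}\label{discrete}
Let $T_1,\ldots,T_r$ be non-empty linearly ordered sets with at most $N$
elements each, $N\ge2$. Let the functions $f_{ij}\colon T_j\to\mathbb{R}$ be
all increasing or all decreasing, and let them change by at most $\eta$ between
neighbouring elements. Let $\alpha$ be the defect of the matrix of their values
at the first elements. Then $O_r(\log N)$ evaluations suffice to find elements
$t_j\in T_j$, at least one of which is last in its set, such that
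$(f_{ij}(t_j))$ has defect at most $\alpha+\eta$.
\end{lemma}

\begin{proof}
Let $\sigma_0$ realize the initial defect, and add $\alpha$ to each function
$f_{i\sigma_0(i)}$. The initial matrix becomes balanced, and undoing this change
raises any defect by at most $\alpha$. So we may assume that $\alpha=0$.

Write $t^-$ for the predecessor of $t$, with $t^-=t$ for a first element. Call
a pair $(t,\sigma)$ \emph{admissible} if for all $i,j$
\begin{align*}
f_{ij}(t_j^-)&\le f_{i\sigma(i)}(t_{\sigma(i)}) &&\text{in the increasing case},\\
f_{ij}(t_j)&\le f_{i\sigma(i)}(t_{\sigma(i)}^-) &&\text{in the decreasing case}.
\end{align*}
The initial pair is admissible, and every admissible pair gives defect at most
$\eta$. Choose an admissible pair that maximizes first the sum of the ranks of
the $t_j$, and then $\sum_i f_{i\sigma(i)}(t_{\sigma(i)})$. To each place $j$
for which $t_j$ is not last we assign a participant $i$ and a \emph{parent}
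place $p\ne j$.

\emph{Increasing case.} Some participant $i$ strictly prefers $j$ to his own
place $p=\sigma(i)$, since otherwise $t_j$ could be advanced. Thus
\begin{equation}\label{up}
f_{ij}(t_j^-)\le f_{ip}(t_p)<f_{ij}(t_j).
\end{equation}
Suppose the parent relation has a cycle. Move each of the corresponding
participants from $p$ to $j$. This keeps admissibility and increases the second
sum, a contradiction.

\emph{Decreasing case.} The place $j$ is not a best place for its holder $i$,
since otherwise $t_j$ could be advanced. Let $p$ be a best place for $i$. Then
\begin{equation}\label{down}
f_{ij}(t_j)<f_{ip}(t_p)\le f_{ij}(t_j^-).
\end{equation}
Suppose the parent relation has a cycle. Move each of the corresponding
participants from $j$ to $p$. They all obtain best places, so the pair stays
admissible and the second sum increases, a contradiction.

In both cases the parent relation is a forest whose roots are the places with
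$t_j$ last. In particular, such a place exists. By (\ref{up}) or (\ref{down}),
$t_j$ can be recovered from $i$, $p$ and $t_p$ by binary search. There are at
most $(r^2+1)^r$ forests labelled by participants. Try them all, and test each
resulting $t$ for admissibility with every $\sigma$.
\end{proof}

The following consequence is a form of the monotonicity property of envy-free
assignments with money, due to Alkan, Demange and Gale \cite{ADG}.

\begin{corollary}\label{cont}
Let continuous functions $f_{ij}$ on $[0,1]$ be all increasing or all
decreasing, and let the matrix $(f_{ij}(s_j))$ be balanced. Then there are
$t_j\in[s_j,1]$ with $\max_j t_j=1$ such that $(f_{ij}(t_j))$ is balanced.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{discrete} to finer and finer grids in the segments $[s_j,1]$,
containing their endpoints, and pass to a convergent subsequence.
\end{proof}

\section{The cases of two participants and of three identical participants}

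In this section the functionals are increasing and have property (S).

Let $F_1,F_2,L$ be disjoint, with $\mu(F_1)=\mu(F_2)$. By Lemma~\ref{knife}
there is a knife in $L$ for which
$$\mu(F_1\cup K(t))-\mu(F_2\cup(L\setminus K(t)))$$
is continuous. This function is non-positive at $0$ and non-negative at $1$.
Hence $L$ can be distributed between $F_1$ and $F_2$ so that their values stay
equal. Taking $F_1=F_2=\emptyset$ and $L=M$, and letting the second participant
choose, we solve the problem for $r=2$.

For three participants, \cite{BP} joins strong solutions on disjoint sets. This
is no longer possible. If $X,Y$ are disjoint segments and
$\mu(F)=\lambda(F\cap X)\lambda(F\cap Y)$, then every partition of $X$ and
every partition of $Y$ is an equipartition, but their union need not be one.

The replacement is already visible for three participants with the same
functional $\mu$. Let $F_1,F_2,F_3$ be disjoint sets of equal value, and let
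$R$ be the remainder. However $R$ is distributed, the final value of the third
share will lie in the interval $[\mu(F_3),\mu(F_3\cup R)]$. Let $y$ be its
midpoint, and reserve a set $C\subset R$ with $\mu(F_3\cup C)=y$. Distribute
$R\setminus C$ between $F_1$ and $F_2$ as above, and let $z$ be their new common
value.
\begin{itemize}
\item If $z\le y$, raise $F_3$ to the value $z$ using a part of $C$. The new
remainder lies in $C$, so the upper end of the interval becomes $y$.
\item If $z>y$, add all of $C$ to $F_3$. By (S), trim the additions to $F_1$
and $F_2$ so that both values become $y$. Now the lower end of the interval is
$y$.
\end{itemize}
The three values are again equal, and the interval is at most half as long. The
intervals of the other two shares have not grown. Let the shares take turns in
this step. Then all three intervals shrink to one point, and whatever is left in
the limit can be added to any share without breaking the equality.

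For different participants, the other shares must stop growing as soon as the
reserve is exhausted. So the general induction has to allow several reserves at
once.

\section{Construction of a strong solution for monotone functionals}\label{S:5}

\begin{definition}
A \emph{system} on a set $L$ has $r$ participants and $r$ places, each place
being either \emph{free} or \emph{bound}. Participant $i$ values a free place
$j$ by a functional $\varphi_{ij}$ with property (S) on the subsets of $L$. He
values a bound place $j$ by a continuous function $f_{ij}$ on $[0,1]$. These
functionals and functions are either all increasing or all decreasing.
\end{definition}

A \emph{state} $x$ assigns disjoint sets $F_j\subset L$ to the free places and
numbers $t_j\in[0,1]$ to the bound places. Its \emph{remainder} is
$R=L\setminus\bigcup F_j$. The state is \emph{balanced} if the matrix with
entries $\varphi_{ij}(F_j)$ and $f_{ij}(t_j)$ is balanced. It is
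\emph{terminal} if $R=\emptyset$ or some $t_j$ equals $1$. We write $x\le x'$
if $F_j\subset F_j'$ for all free places and $t_j\le t_j'$ for all bound
places.

For a participant $i$ and a free place $j$ define the \emph{gap}
$$\Delta_{ij}(x)=|\varphi_{ij}(F_j\cup R)-\varphi_{ij}(F_j)|.$$
The set $F_j\cup R$ is the complement in $L$ of the other shares. So $x\le x'$
implies
\begin{equation}\label{nest}
F_j\subset F_j'\subset F_j'\cup R'\subset F_j\cup R,
\end{equation}
and therefore $\Delta_{ij}(x')\le\Delta_{ij}(x)$.

\begin{theorem}\label{system}
For every balanced state $x$ of a system there is a balanced terminal state
$x^*\ge x$.
\end{theorem}

\begin{proof}
We use induction on the number $k$ of free places. The case $k=0$ is
Corollary~\ref{cont}. Let $k\ge1$.

\smallskip
\textbf{The halving step.} Fix a balanced state $x$, a participant $i$ and a
free place $j$. We construct a balanced state $x'\ge x$ which is terminal or
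satisfies
\begin{equation}\label{half}
\Delta_{ij}(x')\le\tfrac12\Delta_{ij}(x).
\end{equation}
By (S) there is a set $C\subset R$ with
$$\varphi_{ij}(F_j\cup C)=\tfrac12\bigl(\varphi_{ij}(F_j)+\varphi_{ij}(F_j\cup R)\bigr).$$
By Lemma~\ref{knife} there is a knife $K$ in $C$ for which all the functions
$$f_{lj}(\tau)=\varphi_{lj}(F_j\cup K(\tau)),\qquad l=1,\ldots,r,$$
are continuous.

Consider the auxiliary system on $L\setminus(F_j\cup C)$ in which place $j$ is
bound and is valued by these functions, all other places being as before. It
has $k-1$ free places. Replacing $F_j$ by $\tau=0$ turns $x$ into a balanced
state of this system with remainder $R\setminus C$. By the induction
hypothesis, there is a balanced terminal state above it. In that state replace
the number $\tau$ by the set $F_j'=F_j\cup K(\tau)$. The matrix does not change,
so we obtain a balanced state $x'\ge x$ of the original system.

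The auxiliary state is terminal for one of three reasons.
\begin{enumerate}
\item The parameter of a bound place other than $j$ equals $1$. Then $x'$ is
terminal.
\item $\tau=1$. Then $F_j\cup C=F_j'\subset F_j'\cup R'\subset F_j\cup R$.
\item The auxiliary remainder is empty. Then $R'=C\setminus K(\tau)$, so
$F_j\subset F_j'\subset F_j'\cup R'=F_j\cup C$.
\end{enumerate}
In the last two cases, (\ref{half}) follows from monotonicity and the choice of
$C$.

\smallskip
\textbf{Passage to the limit.} Apply the halving step to the $rk\le r^2$ pairs
$(i,j)$ in cyclic order. If a terminal state appears, we are done. Otherwise we
obtain balanced states $x=x^0\le x^1\le\cdots$ with
\begin{equation}\label{exp}
\Delta_{ij}(x^n)\le2^{-\lfloor n/r^2\rfloor}\Delta_{ij}(x)
\end{equation}
for all $i$ and all free $j$.

Put $t_j^*=\lim_n t_j^n$ for the bound places and $F_j^*=\bigcup_nF_j^n$ for the
free places. Then add the set $\bigcap_nR^n$ to one of the sets $F_j^*$. The
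resulting state $x^*$ has empty remainder and satisfies $x^*\ge x^n$ for all
$n$. By (\ref{nest}) and (\ref{exp}),
$$|\varphi_{ij}(F_j^*)-\varphi_{ij}(F_j^n)|\le\Delta_{ij}(x^n)\to0.$$
Also $f_{ij}(t_j^n)\to f_{ij}(t_j^*)$ for the bound places. Thus the matrix of
$x^*$ is a limit of balanced matrices, and so it is balanced.
\end{proof}

When all places are free, a terminal state is a partition of $L$. This already
proves Theorem~\ref{main} if the functionals are all increasing or all
decreasing.

\section{Construction of a strong solution for functionals with the Hahn property}

We now sort the points of $M$ by the set of participants who find them
desirable. For charges this is done in \cite[Appendix B.3]{SH} and
\cite[Section 6]{BP}, and for indivisible items in \cite{BSV}. Since solutions
cannot be joined, we add the resulting parts to the current solution one at a
time.

\begin{proof}[Proof of Theorem~\ref{main}]
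Let $\{F_i\}$ be a strong solution on a set $H$; one can always take
$H=\emptyset$. Let $M=A_i^+\sqcup A_i^-$ be the Hahn decomposition of $\mu_i$.
The $2^r$ sets
$$X_I=(M\setminus H)\cap\bigcap_{i\in I}A_i^+\cap\bigcap_{i\notin I}A_i^-,
\qquad I\subset\{1,\ldots,r\},$$
partition $M\setminus H$. It suffices to show that any strong solution
$\{F_i\}$ on a set disjoint from $X_I$ can absorb $X_I$, with a permutation of
the enlarged shares. Put $\varphi_{ij}(E)=\mu_i(F_j\cup E)$ for
$E\subset X_I$.

If $I=\emptyset$, all the $\varphi_{ij}$ are decreasing. The state with all
places free and all shares empty is balanced, and Theorem~\ref{system} gives
the required solution.

If $I\ne\emptyset$, consider only the participants and places in $I$. Their
functionals $\varphi_{ij}$ are increasing. Theorem~\ref{system} gives a
partition $\{E_j\}_{j\in I}$ of $X_I$ and a permutation $\sigma$ of $I$ such
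that the shares $G_i=F_{\sigma(i)}\cup E_{\sigma(i)}$ leave no envy within $I$.
Put $G_i=F_i$ for $i\notin I$. Nothing changes between two participants outside
$I$. For $i\in I$ and $l\notin I$ we have
\begin{gather}
\mu_i(G_i)\ge\mu_i(F_i\cup E_i)\ge\mu_i(F_i)\ge\mu_i(F_l)=\mu_i(G_l),\label{in}\\
\mu_l(G_l)=\mu_l(F_l)\ge\mu_l(F_{\sigma(i)})\ge\mu_l(G_i),\label{out}
\end{gather}
because $X_I\subset A_i^+\cap A_l^-$. Hence $\{G_i\}$ is a strong solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
Fix an integer $m\ge1$ and put $n=r^2m$. We truncate the recursion in the proof
of Theorem~\ref{system}, starting from a system in which all places are free.
Every bound place then comes from a knife. We restrict its parameter to the
multiples of $2^{-rm}$, and we compute and store the sets of the knife only when
they are needed. By (\ref{incr}), values at neighbouring parameters differ by at
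most $2^{-m}$.

We claim that, with $k$ free places, one can pass from any state to a terminal
state above it in $O_r(m^{k+2})$ operations, increasing the defect by at most
$$e_k=(n+2)^k\,2^{-m}.$$
For $k=0$, apply Lemma~\ref{discrete} to the parts of the grids that start at
the current parameters. It uses $O_r(m)$ evaluations, each costing $O_r(m)$
operations.

For $k\ge1$, perform $n$ halving steps, using the claim for $k-1$ in place of
the induction hypothesis. Stop earlier if a terminal state appears. The proof of
(\ref{half}) uses only that the auxiliary state is terminal and lies above the
initial one. So after $n$ steps all gaps are at most $2^{-m}$. Now add the
remainder to any free place, which changes the entries by at most $2^{-m}$. In
total the defect has increased by at most $ne_{k-1}+2\cdot2^{-m}\le e_k$. The
number of operations is $n\cdot O_r(m^{k+1})$, which proves the claim.

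Use this procedure in the proof of Theorem~\ref{main}, with $H=\emptyset$. The
same bounds hold for fewer than $r$ participants. Suppose that the envy is at
most $\alpha$ before $X_I$ is added. Afterwards it is at most $\alpha+e_r$ among
the participants who divide $X_I$. The chain (\ref{in}) holds with total error
at most $2\alpha+e_r$, and (\ref{out}) with error at most $\alpha$. After all
$2^r$ sets have been added, the envy is therefore at most
$$2^{2^r}(r^2m+2)^r\,2^{-m}.$$
This is at most $\varepsilon$ for some $m=O_r(\log(1/\varepsilon))$.
\end{proof}

\section{Necessary and sufficient conditions}

We begin with the hybrid problem. Here bound places serve a second purpose: they
conceal the initial envy.

\begin{proof}[Proof of Theorem~\ref{criterion}]
Clearly (a) implies (b).

\smallskip
\textbf{(c) implies (a).} Consider the increasing system on $L$ in which all
places are bound, with
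$$f_{jj}(t)=\varphi_{jj}(\emptyset),\qquad
  f_{ij}(t)=\varphi_{ij}(\emptyset)-Q(1-t)\quad(i\ne j).$$
For large $Q>0$ the state $t=0$ is balanced. Apply Theorem~\ref{system}. If some
$t_j$ has reached $1$, declare place $j$ free, with the functionals
$\varphi_{ij}$ and the share $F_j=\emptyset$. The matrix does not change, so the
theorem can be applied again. After at most $r+1$ applications we obtain a
balanced state with empty remainder. Let $(a_{ij})$ be its matrix and let
$\sigma$ realize its zero defect. Give empty shares to the places that are still
bound.

The entry $a_{ij}$ never exceeds the true value $\varphi_{ij}(F_j)$, and it
equals that value if $j$ is free. Every place with a non-empty share is free.
For such a place,
$$\varphi_{i\sigma(i)}(F_{\sigma(i)})\ge a_{i\sigma(i)}\ge a_{ij}=\varphi_{ij}(F_j).$$
Thus we have a solution. Moreover,
$a_{i\sigma(i)}\ge a_{ii}\ge\varphi_{ii}(\emptyset)$, which proves the last
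assertion of the theorem.

\smallskip
\textbf{(b) implies (c).} Let $\mu\in\mathcal{M}$, $A\subset B$ and
$Y=B\setminus A$. The functional
$$D(C)=\mu(A\cup C)-\mu(Y\setminus C),\qquad C\subset Y,$$
is increasing. We show that it has property (S).

Let $C'\subset C''\subset Y$ and $D(C')<y<D(C'')$. Consider the hybrid problem
with
$$A_1=A\cup C',\quad A_2=Y\setminus C'',\quad L=C''\setminus C',\quad
  c_{i1}=0,\quad c_{i2}=y.$$
Let $E$ be the share of the first place in a solution. The value of the first
place minus that of the second is $D(C'\cup E)-y$. If this number is positive,
the first place is envied, so $E=\emptyset$, contrary to $D(C')<y$. If it is
negative, then $E=L$, contrary to $D(C'')>y$. Hence $D(C'\cup E)=y$.

By Lemma~\ref{knife} there is a knife $K$ in $Y$ with $D(K(t))$ continuous. This
function is the sum of the increasing functions $\mu(A\cup K(t))$ and
$-\mu(Y\setminus K(t))$, so both are continuous. The first of them therefore
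takes every value between $\mu(A)$ and $\mu(B)$.
\end{proof}

As a consequence, the existence theorem of Bei, Li, Liu, Liu and Lu \cite{BLLLL}
for mixed divisible and indivisible goods extends to non-additive criteria.

\begin{corollary}
Let $M=P\sqcup L$, where $P$ is a finite set of measurable points. Let the
functionals $\mu_i$ be increasing, and suppose that for every $A\subset P$ the
functionals $F\mapsto\mu_i(A\cup F)$ have property \textup{(S)} on $L$. Then
there is a partition $\{G_i\}$ of $M$ such that, whenever
$\mu_i(G_j)>\mu_i(G_i)$, we have $G_j\subset P$ and
$\mu_i(G_j\setminus\{p\})\le\mu_i(G_i)$ for some $p\in G_j$.
\end{corollary}

\begin{proof}
By the envy-cycle algorithm of \cite{LMMS}, for increasing functionals there is a
partition $\{A_i\}$ of $P$ in which any envy disappears after a suitable point is
removed from the envied share. Apply Theorem~\ref{criterion} to the functionals
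$\varphi_{ij}(F)=\mu_i(A_j\cup F)$; the proof that (c) implies (a) uses property
(S) only for them. An envied share is still one of the sets $A_j$, and nobody's
own value has decreased.
\end{proof}

It remains to construct the examples. We use the ultrafilter theorem in the
following form: for every proper ideal $\mathcal{J}\subset\Sigma$ there is a
finitely additive $\omega\colon\Sigma\to\{0,1\}$ with $\omega(M)=1$ that vanishes
on $\mathcal{J}$. Exactly one part of any finite partition of $M$ has
$\omega$-value $1$.

\begin{proof}[Proof of Theorem~\ref{examples}]
In the first two examples $M=[0,1]$ with its Borel sets, $\lambda$ is Lebesgue
measure, and $b(F)=\int_Fx\,dx$. Label the cosets of $\mathbb{Q}$ in $\mathbb{R}$
bijectively by the pairs $(i,y)\in\{1,2,3\}\times[0,1]$. On the coset $(i,y)$ put
$g_i=y$ and $g_l=1$ for $l\ne i$. Then each $g_i$ takes every value of $[0,1]$ on
every interval, and at each point at least two of the three functions equal $1$.

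\smallskip
\textbf{1.} Define
$$\mu_i(F)=\begin{cases}
\lambda(F)+1 &\text{if }\lambda(F)>1/3,\\
1/3+g_i(b(F)) &\text{if }\lambda(F)=1/3\text{ and }0\in F,\\
\lambda(F) &\text{otherwise}.
\end{cases}$$
Nested sets of equal measure have the same value of $b$, so $\mu_i$ is
increasing.

To check (E), take a set $X$ and $n\ge2$. If $\lambda(X)\ne n/3$, any $n$ parts
of equal measure will do. If $\lambda(X)=n/3$, slide a subset of measure $1/3$
through $X$ from left to right. Its $b$-value runs over a non-degenerate interval,
so we can stop at a set $F_1$ with $g_i(b(F_1))=0$. Add the point $0$ to $F_1$ if
$0\in X$, and cut the rest into parts of measure $1/3$. All parts have value
$1/3$.

Now take any partition of $M$ among the three participants. If a part has measure
less than $1/3$, its holder values it below $1/3$, while his average is at least
$1/3$. Otherwise all parts have measure $1/3$. At least two participants then
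value the part containing $0$ at $4/3$ and the other parts at $1/3$, and one of
them does not hold it. So there is no weak solution.

\smallskip
\textbf{2.} Let $\omega$ vanish on the null sets, and define
$\mu_i(F)=\omega(F)\,g_i(b(F))$. Let $A\subset B$. If $\omega(B)=0$ or
$\lambda(B\setminus A)=0$, then $\mu_i(A)=\mu_i(B)$. Otherwise choose
$G\subset B\setminus A$ with $\lambda(G)>0$ and $\omega(G)=0$. The sets
$B\setminus G'$ with $G'\subset G$ contain $A$ and have $\omega$-value $1$. Their
$b$-values fill a non-degenerate interval, so $\mu_i$ takes every value of $[0,1]$
on them. This proves (S).

In particular, a set $X$ with $\omega(X)=1$ contains a set $F_1$ with
$\omega(F_1)=1$ and $\mu_i(F_1)=0$. All subsets of $X\setminus F_1$ also have
value $0$. If $\omega(X)=0$, all subsets of $X$ have value $0$. This proves (E).

In any partition of $M$ into three parts, two participants value the part with
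$\omega=1$ at $1$ and the other parts at $0$. Again there is no weak solution.

\smallskip
\textbf{3.} Split $M=[0,\infty)$, with its Borel sets, into consecutive intervals
$I_n$ of length $2n$. Fix a free ultrafilter $\mathcal{U}$ on $\mathbb{N}$ and put
$$m(F)=\lim_{\mathcal U}\lambda(F\cap I_n),\qquad
  h(F)=\lim_{\mathcal U}\bigl(\lambda(F\cap I_n)-n\bigr),$$
allowing infinite limits. Let $\omega$ vanish on the proper ideal
$\{F:m(F)<\infty\}$. For $c\in\{0,1\}$ define $z_c=h+c\,\omega$ and
$\mu_c=\arctan z_c$, where $\arctan(\pm\infty)=\pm\pi/2$. These functionals are
increasing.

We use two facts. Every set $G$ has subsets of any finite $m$-value between $0$
and $m(G)$, chosen separately in each $I_n$. If $G$ is disjoint from $F$ and
$m(G)<\infty$, then $z_c(F\cup G)=z_c(F)+m(G)$.

Let $A\subset B$ and $z_c(A)<y<z_c(B)$. There is a set $C$ between $A$ and $B$
with $h(C)$ finite. Indeed, if neither $A$ nor $B$ will do, then $h(A)=-\infty$
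and $h(B)=+\infty$, and we can arrange $\lambda(C\cap I_n)=n$ for
$\mathcal{U}$-almost all $n$. If $z_c(C)\le y$, the second fact gives
$m(B\setminus C)\ge y-z_c(C)$. Adding a subset of $B\setminus C$ of $m$-value
$y-z_c(C)$, we reach the value $y$. If $z_c(C)>y$, we remove a subset of
$C\setminus A$ in the same way. Thus $\mu_0$ and $\mu_1$ have property (S).

Finally, $h(M\setminus F)=-h(F)$. So $\mu_0(F)=\mu_0(M\setminus F)$ forces
$h(F)=0$. The equality for $\mu_1$ would then give
$\omega(F)=\omega(M\setminus F)$, which is impossible.
\end{proof}

\section{Conclusion}

The Hahn and Sierpi\'nski properties are enough for an exact strong solution,
although the two classical reasons for its existence, convexity and continuity,
are absent. Equipartition alone is not enough. Among increasing functionals, the
Sierpi\'nski property describes exactly those for which every hybrid problem is
solvable.

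Some questions are not settled here. The exact construction consists of up to $r$
nested limits, and the exponential estimate (\ref{exp}) counts the steps at one
level of this nesting. We do not know whether finitely many steps suffice if each
participant can also be asked to equalize several shares. Nor do we describe the
admissible functionals without a Hahn decomposition.
Theorem~\ref{examples} shows only that properties (E) and (S) do not suffice for
them.

\end{document}
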